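# Deterministic Constraint Reduction for Convex Quadratic Programming with Õ(√n) Iterations per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic primal-dual interior-point algorithm for convex quadratic programs with $n$ variables and $m\ge n$ inequality constraints. It needs a strictly feasible starting point and the existence of a solution, but no nondegeneracy or boundedness assumption. Each iteration reassembles the normal matrix only on a working set, of average size at most $3m/\sqrt n$; the other constraints keep their old terms. Accuracy $tol$ is reached in $O(\sqrt n\log^5m\,\log(\Gamma/tol))$ iterations, where $\Gamma$ measures the scale of the problem, and an exact primal-dual solution is found after finitely many iterations. We count real arithmetic operations, including exp and ln. With a matrix multiplication exponent $\omega<5/2$, an iteration costs $O(mn+n^\omega)$ on average. For $m\ge n^{3/2}$ this gives $\tilde O(mn^{3/2})$ operations per digit, which to our knowledge improves the best deterministic bound for dense problems, even in linear programming.

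**Keywords:** Convex Quadratic Programming, Constraint Reduction, Leverage Scores, Primal-Dual Interior-Point Method

## 1. Introduction

This paper concerns the convex quadratic program (CQP)

$$\min_x\ f(x):=\tfrac12x^THx+c^Tx\quad\text{s.t.}\quad Ax\ge b, \tag{1.1}$$

with $A\in\mathbb R^{m\times n}$, $H=H^T\succeq0$ and $m\ge\max\{n,2\}$, and its dual

$$\max_{x,\lambda}\ -\tfrac12x^THx+b^T\lambda\quad\text{s.t.}\quad Hx+c=A^T\lambda,\quad\lambda\ge0. \tag{1.2}$$

When $A$ is dense and $m\gg n$, an interior-point iteration spends most of its time summing $m$ rank-one terms into the normal matrix. Constraint reduction restricts this work to a working set of constraints.

Tits, Absil and Woessner [19] analyzed such a scheme for linear programming (LP). Jung, O'Leary and Tits [12] extended it to CQP. They proved convergence to the solution set when that set is nonempty and bounded and the active constraint gradients are linearly independent at every feasible point. They obtained a local quadratic rate when, in addition, the solution is unique and strictly complementary, with multipliers below a preset bound. No iteration bound is given. The later algorithms of Laiu and Tits [14, 15] allow more general working sets and infeasible starts, but their analysis still uses linear independence. Park and O'Leary [18] proved a polynomial iteration bound for a constraint-reduced method in semidefinite optimization.

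A separate line of work makes the iteration count almost independent of $m$. Vaidya's cutting-plane method [20] needs $\tilde O(n)$ iterations per digit of accuracy, where $\tilde O$ hides powers of $\log m$. Lee and Sidford [16] lowered this to $\tilde O(\sqrt n)$ for LP by weighting the constraints through leverage scores. Van den Brand, Lee, Sidford and Song [3] gave a primal-dual version that takes $\tilde O(mn+n^3)$ operations per digit. Both owe their cheap iterations to randomization: computing the scores exactly costs as much as assembling the whole normal matrix.

We obtain $\tilde O(\sqrt n)$ iterations per digit deterministically, for every solvable CQP with a given strictly feasible point, together with exact finite termination. With fast matrix multiplication, the average iteration costs no more, in order, than an iteration of [12] with its smallest working set. The table lists the deterministic bounds known to us, per digit and without logarithmic factors. Here $\omega>2$ is an exponent of matrix multiplication.

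| Method | Iterations | Operations |
|---|---|---|
| Jung, O'Leary and Tits [12] | no bound | no bound |
| Vaidya [20] | $n$ | $mn^2+n^{\omega+1}$ |
| van den Brand [2] (LP) | $\sqrt m$ | $m^\omega$ at best |
| Lee and Sidford [16], with exact scores (LP) | $\sqrt n$ | $mn^{\omega-1/2}$ |
| This paper, if $\omega<5/2$ | $\sqrt n$ | $mn^{3/2}+n^{\omega+1/2}$ |

For $m\ge n^{3/2}$, the last bound is smaller than each of the others by a power of $n$. The value $\omega=2.376$ of [5] suffices for us. Even with the exponent $9/4$ announced in [17], the bound for [16] is about $mn^{7/4}$. The randomized method of [3] remains faster on sufficiently tall LPs.

Several ingredients are borrowed. The weighted central path and the unequal primal and dual step factors come from [3]. The mixed norm and the potential function come from [16, 4]. Keeping old terms in the normal matrix is Karmarkar's partial updating [13]. Low-rank tracking of a slowly moving positive definite matrix was used for semidefinite programming in [10], and batched low-rank updates of leverage scores were used in the cutting-plane method of [11].

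Our contribution is a deterministic way to keep all $m$ scores accurate within the cost of a reduced iteration. Although many rows change, the normal matrix changes appreciably in only $4^j$ directions during $2^j$ iterations. Correcting the scores in those directions alone gives an average cost that is a convergent geometric series when $\omega<5/2$. We also supply a complete analysis of the weighted path for a quadratic objective.

Section 2 presents the algorithm and the theorems. Section 3 treats infeasible starting points, and Section 4 concludes. The proofs are in Appendix A.

## 2. Constraint Reduction along a Weighted Central Path

### 2.1. Notation

The rows of $A$ are $a_i^T$, the slack is $s:=Ax-b$, and $\mathbf 1$ is the vector of ones. Products, quotients and functions of vectors are componentwise. A *KKT pair* is a pair $(x,\lambda)$ with

$$Hx+c=A^T\lambda,\qquad s\ge0,\qquad\lambda\ge0,\qquad s^T\lambda=0.$$

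For $w>0$, let $\langle y,z\rangle_w:=\sum_iw_iy_iz_i$, with norm $\|\cdot\|_w$. For positive definite matrices, $X\approx_tY$ means $e^{-t}Y\preceq X\preceq e^tY$.

An *operation* is a real arithmetic operation, a comparison, or an evaluation of exp or ln. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Inverses, rank factorizations and solutions of linear systems of order $n$ then cost $O(n^\omega)$ [8]. So does writing a quadratic form as a combination of squares of independent linear forms [6].

### 2.2. Why the iteration is changed

The linear independence assumption cannot simply be deleted from the convergence theorem of [12].

**Example 2.1.** Consider

$$\min\ -x_1+\tfrac78x_2+\tfrac14x_3\quad\text{s.t.}\quad x\ge0,\quad x_3+\tfrac{15}2(x_2-x_1)\ge0,\quad x_1+x_2+x_3\le1.$$

Run the algorithm of [12] with its parameters set to $q_U=3$ and $\underline\lambda=1\le\lambda_{\max}$, and let its working set $Q$ index the three smallest slacks. While $\lambda=\mathbf 1$, its direction is determined by $A_Q^T\tilde\lambda_Q=c$, where $\tilde\lambda:=-\Delta s/s$. It takes the full step if the largest feasible step length is at least $1+\|\Delta x\|$. It keeps $\lambda=\mathbf 1$ if $\tilde\lambda\le\mathbf 1$ and $\min_i\tilde\lambda_i\le-1$.

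Start from $x^0=10^{-3}(2,8,90)$ and $\lambda^0=\mathbf 1$. The first four components evolve as follows.

| $k$ | $10^3s$ | $Q$ | $\tilde\lambda$ |
|---|---|---|---|
| 0 | $(2,\ 8,\ 90,\ 135)$ | $\{1,2,3\}$ | $(-1,\ 7/8,\ 1/4,\ 2/3)$ |
| 1 | $(4,\ 1,\ 67.5,\ 45)$ | $\{1,2,4\}$ | $(7/8,\ -1,\ 2/3,\ 1/4)$ |

The fifth slack starts at $0.9$ and increases. In both iterations the largest feasible step length is $8/7$ and $\|\Delta x\|<0.05$. Thus $x^2=x^0/4$ and $\lambda^2=\mathbf 1$, and the pattern repeats. The iterates tend to $0$, although $f(\frac12,\frac12,0)<f(0)$. □

### 2.3. The reduced iteration

In this subsection and the next, $A$ has full column rank; Section 2.5 arranges this. Let $\zeta\in(0,1]$ be a small absolute constant, and set

$$L:=\ln(32m),\quad\gamma:=\frac1L,\quad\varepsilon:=\zeta\gamma,\quad\kappa:=\frac L\varepsilon,\quad h:=\frac{\varepsilon^2}L,\quad\eta:=\frac hL,\quad\beta:=\frac{\varepsilon^2h}{\sqrt n}. \tag{2.1}$$

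For $d>0$, define the normal matrix, the leverage scores and their regularization by

$$M(d):=H+\sum_id_ia_ia_i^T,\qquad\sigma_i(d):=d_i\,a_i^TM(d)^{-1}a_i,\qquad\tau(d):=\sigma(d)+\frac nm\mathbf 1.$$

To a triple $(x,\lambda,\mu)$ with $s>0$, $\lambda>0$ and $\mu>0$ we attach

$$w:=\frac{s\lambda}\mu,\qquad d:=\frac\lambda s\,w^{-\gamma},\qquad p:=\frac{1+\gamma}{1-\gamma}\cdot\frac\lambda s,\qquad v:=\ln w-\ln\tau(d). \tag{2.2}$$

The triple is *centered* if $Hx+c=A^T\lambda$ and

$$\Phi(v):=\sum_i\cosh(\kappa v_i)\le8m.$$

Steps are measured in the norm

$$\|y\|_\diamond:=\max\{\|y\|_\infty,\ \|y\|_w/\varepsilon\}.$$

The algorithm stores approximations $\bar p,\bar d$ of $p,d$, together with $M(\bar p)$ and $M(\bar d)$. As in [12], only the working set is assembled. Unlike in [12], the remaining constraints keep their previous terms.

---

**Algorithm 1** Reduced Weighted Path Following

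**Data.** A centered triple $(x,\lambda,\mu)$ and a direction, *up* or *down*. Initially $\bar p=\bar d=0$ and both stored matrices equal $H$.

**for** $k=0,1,\dots$ **do**

*Step 1. Choose the working set.* Compute $w,d,p$. Let $Q^0:=\{1,\dots,m\}$ and, for $k\ge1$,

$$Q^k:=\{i:\ |\ln(p_i/\bar p_i)|>\eta\ \text{ or }\ |\ln(d_i/\bar d_i)|>\eta\}.$$

Add $\sum_{i\in Q^k}(p_i-\bar p_i)a_ia_i^T$ to $M(\bar p)$, and set $\bar p_i:=p_i$ for $i\in Q^k$. Do the same for $\bar d$. Put $B_k:=M(\bar d)$.

*Step 2. Estimate the scores.* Compute $G_k$ and $\ell_i^k:=a_i^TG_k^{-1}a_i$ as in Section 2.4. Set

$$\bar v:=\ln w-\ln\big(d\,\ell^k+\tfrac nm\mathbf 1\big),\qquad g:=\sinh(\kappa\bar v).$$

*Step 3. Compute the direction.* Let $\delta$ minimize $g^T\delta$ subject to $\|\delta\|_\diamond\le h$, and solve

$$M(\bar p)\Delta x=\frac{A^T(\lambda\delta)}{1-\gamma},\qquad\Delta s=A\Delta x,\qquad\Delta\lambda=\frac{\lambda\delta}{1-\gamma}-\bar p\,\Delta s. \tag{2.3}$$

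*Step 4. Update.* Add $(\Delta x,\Delta\lambda)$ to $(x,\lambda)$. Multiply $\mu$ by $e^\beta$ (up) or by $e^{-\beta}$ (down).

**end for**

---

### 2.4. Maintaining the scores

Let $J:=\lceil\log_4n\rceil$, so that $\sqrt n\le2^J<2\sqrt n$. Let $\nu(k)$ be the number of ones among the $J$ lowest binary digits of $k$.

If $2^J$ divides $k$, set $G_k:=B_k$ and compute $\ell^k$ directly.

Otherwise, let $2^j$ be the largest power of two dividing $k$. Put $k':=k-2^j$ and $t:=3\eta\,\nu(k)$, and proceed as follows.

1. Write each of the quadratic forms
$$B_k-e^tG_{k'}\qquad\text{and}\qquad e^{-t}G_{k'}-B_k \tag{2.4}$$
as a combination of squares of independent linear forms. Let $V$ be the common kernel of all the linear forms whose squares have positive coefficients.

2. Let $E$ be the $B_k$-orthogonal projector onto $V$, and set
$$G_k:=E^TG_{k'}E+(I-E)^TB_k(I-E). \tag{2.5}$$

3. Compute a rank factorization $G_k^{-1}-G_{k'}^{-1}=UW^T$ and the products $AU$ and $AW$. Then
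$$\ell_i^k=\ell_i^{k'}+(U^Ta_i)^T(W^Ta_i).$$

### 2.5. Starting and stopping

Translate the variables so that the given strictly feasible point is $x^0=0$. Then $b<0$. Put $\hat m:=m+2n$, and use the parameters (2.1) with $\hat m$ in place of $m$. Define

$$\Gamma_0:=\max\Big\{\|H\|_\infty,\ \|c\|_\infty,\ \max_i\frac{\|a_i\|_2}{|b_i|}\Big\},$$

where $\|H\|_\infty$ is the largest absolute row sum.

The algorithm works in stages. A stage adds the bounds $\|x\|_\infty\le R$, so that its constraints are $\hat Ax\ge\hat b$ with

$$\hat A:=\begin{bmatrix}A\\I\\-I\end{bmatrix},\qquad\hat b:=\begin{bmatrix}b\\-R\mathbf 1\\-R\mathbf 1\end{bmatrix}.$$

The slacks and multipliers are $\hat s$ and $\hat\lambda$, and $s,\lambda$ denote their first $m$ components. Raising $\mu$ in order to exchange objectives is a device used in [16]. Termination by projection follows Ye [21]; see [9] for problems without strict complementarity.

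---

**Algorithm 2** Deterministic Constraint-Reduced CQP Algorithm

Set $R:=\max\{\hat m/h,\ \Gamma_0\}$ and repeat the following stage.

*Step 1. Center.* Set
$$x:=0,\qquad\mu:=R^{-3},\qquad\hat\lambda_i:=\frac{\mu n}{\hat m|\hat b_i|},\qquad c':=\hat A^T\hat\lambda.$$
Run Algorithm 1 up, with objective data $(I,c')$, until $\mu\ge R^6$.

*Step 2. Exchange the objective.* Let $r:=Hx+c-x-c'$. Add $\max\{r,0\}$ to the multipliers of the rows $I$, and $\max\{-r,0\}$ to those of the rows $-I$.

*Step 3. Optimize.* Run Algorithm 1 down, with objective data $(H,c)$, until $\mu\le R^{-2}$.

*Step 4. Try to stop.* Let
$$Z:=\{i\le m:s_i\le\mu^{1/4}\},\qquad T:=\{i\le m:\lambda_i>\mu^{1/4}\}.$$
If the system
$$Hx'+c=A^T\lambda',\qquad A_Z^T(A_Zx'-b_Z)=0,\qquad\lambda_i'=0\ \ (i\notin T) \tag{2.6}$$
is consistent, project $(x,\lambda)$ orthogonally onto its solution set. If this produces a KKT pair of (1.1), return it. Otherwise replace $R$ by $R^2$.

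---

An *iteration* of Algorithm 2 means an iteration of Algorithm 1 within it.

### 2.6. Convergence of the algorithm

We use two assumptions.

**Assumption 2.1.** *A point $x^0$ with $Ax^0>b$ is given.*

**Assumption 2.2.** *Problem (1.1) has a solution.*

Let $f^*$ be the optimal value. Let $\Gamma$ be the largest of $m$, $\Gamma_0$ and the $\ell_\infty$ distance from $x^0$ to the solution set. The algorithm does not need to know $\Gamma$. Both theorems hold for every sufficiently small absolute constant $\zeta$.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, Algorithm 2 is well defined and its iterates are strictly feasible for (1.1). Moreover:*

*(i) For every $tol\in(0,1)$, it produces a feasible $x$ with $f(x)-f^*\le tol$ within*
$$O\big(\sqrt n\,\log^5m\,\log(\Gamma/tol)\big)$$
*iterations.*

*(ii) In each stage, the average size of the working set is at most $3m/\sqrt n$.*

*(iii) In each stage, the average number of operations per iteration is $O(mn+n^\omega)$ if $\omega<5/2$, and $O(mn^{\omega-3/2}+n^\omega)$ if $\omega>5/2$.*

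*If $\omega<5/2$, the point in (i) is found in*
$$O\big((mn^{3/2}+n^{\omega+1/2})\log^5m\,\log(\Gamma/tol)\big)$$
*operations.*

The next result takes the place of a local rate. It needs neither uniqueness nor strict complementarity.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, Algorithm 2 stops after finitely many iterations with an exact solution of (1.1) and (1.2).*

The proof has four parts.

- The change of the scores cannot cancel the centering step, so the potential stays bounded (Lemmas A.1–A.3).
- The matrices $G_k$ stay accurate under corrections of small rank (Lemma A.4).
- Hence all iterates are centered and the average iteration is cheap (Propositions A.5 and A.6).
- Each stage starts correctly, and the projection succeeds once $R$ is large (Lemmas A.7 and A.8).

## 3. Infeasible Starting Point

Suppose that (1.1) has a KKT pair $(x^*,\lambda^*)$ and that a number $\rho>\|\lambda^*\|_1$ is known. Assumption 2.1 can then be avoided by an exact penalty, as in [12, 15]:

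$$\min_{x,\,y}\ f(x)+\rho y\quad\text{s.t.}\quad Ax+y\mathbf 1\ge b,\quad y\ge0. \tag{3.1}$$

Any $x$ is strictly feasible when the scalar $y$ is large. The point $(x^*,0)$ solves (3.1), with the positive multiplier $\rho-\|\lambda^*\|_1$ on $y\ge0$. Hence every solution has $y=0$, and every KKT pair of (3.1) restricts to one of (1.1). Theorems 2.2 and 2.3 apply to (3.1), which has $n+1$ variables and $m+1$ constraints.

## 4. Conclusions

Reduced assembly of the normal matrix is compatible with $\tilde O(\sqrt n)$ iterations per digit and exact termination, without randomization or nondegeneracy.

These results concern a different iteration from that of [12]. Its working sets are bounded only on average, by $3m/\sqrt n$ rather than $O(n)$, and $f$ need not decrease at every step. With classical matrix multiplication, its average iteration costs $O(mn^{3/2}+n^3)$, against $O(mn^2)$ without reduction. The steps are very short, and we make no claim about practical speed.

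## A. Convergence Proof

In Lemmas A.1–A.4, Proposition A.5, the working-set count of Proposition A.6, and Lemma A.7, the constants in $O(\cdot)$ are absolute and independent of $\zeta$. We require $\zeta$ to be small finitely many times. By (2.1),

$$\gamma<\tfrac14,\qquad\kappa h=\varepsilon,\qquad\varepsilon h=\zeta\eta,\qquad\eta\le h\le\varepsilon.$$

Sections A.1 and A.2 concern one run of Algorithm 1, in the notation of Section 2.3.

### A.1. Centrality

At a centered triple, $\|v\|_\infty\le\ln(16m)/\kappa\le\varepsilon$. Since $0\le\sigma_i\le1$ and $\sum_i\sigma_i\le n$, it follows that

$$\sigma_i\le2w_i,\qquad\frac n{2m}\le w_i\le4,\qquad\sum_iw_i\le4n,\qquad\frac{\lambda_i}{3s_i}\le d_i\le\frac{3\lambda_i}{s_i}. \tag{A.1}$$

Let $\|\cdot\|_*$ be the dual of $\|\cdot\|_\diamond$. Both norms depend only on the absolute values of the components. By (A.1) and the Cauchy–Schwarz inequality,

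$$\|\mathbf 1\|_\diamond\le\frac{2\sqrt n}\varepsilon,\qquad\|\mathbf 1\|_*\le\varepsilon\Big(\sum_i\frac1{w_i}\Big)^{1/2}\le\varepsilon m\sqrt{\frac2n}. \tag{A.2}$$

The first three lemmas adapt the approach of [3, Section 5] to a quadratic objective.

**Lemma A.1.** *Let $d(t):=d\,e^{ty}$ with $d>0$. Evaluate $M,\sigma,\tau$ at $d(t)$, and put $\varphi:=\frac{\mathrm d}{\mathrm dt}\ln\tau$. Then*

$$\|M^{-1/2}\dot MM^{-1/2}\|_F\le\|y\|_\tau,\qquad\|\varphi\|_\infty\le2\|y\|_\infty,$$

*and, for $0\le\theta\le\frac12$,*

$$\|\varphi-\theta y\|_\tau\le(1-\theta)\|y\|_\tau,\qquad\|\varphi-\theta y\|_\infty\le(1-\theta)\|y\|_\infty+\|y\|_\tau.$$

*Proof.* Put $q_i:=d_i(t)^{1/2}M^{-1/2}a_i$. Then $\|q_i\|_2^2=\sigma_i$, and $\sum_iq_iq_i^T\preceq I$ because $H\succeq0$.

Let $\Omega_{ij}:=(q_i^Tq_j)^2$. The matrix $\Omega$ is the Gram matrix of the $q_iq_i^T$. Its entries are nonnegative and its $i$th row sum is at most $\sigma_i$. Hence $0\preceq\Omega\preceq\operatorname{diag}(\sigma)$.

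The matrix $Y:=M^{-1/2}\dot MM^{-1/2}=\sum_jy_jq_jq_j^T$ therefore satisfies $\|Y\|_F^2=y^T\Omega y\le\|y\|_\tau^2$, which is the first claim. Differentiation gives

$$\tau_i\varphi_i=\sigma_iy_i-q_i^TYq_i=\sigma_iy_i-(\Omega y)_i.$$

The row sum bound yields the second claim.

The map $y\mapsto\varphi$ is self-adjoint for $\langle\cdot,\cdot\rangle_\tau$ and has spectrum in $[0,1]$. This gives the third claim. The fourth follows from $|\sigma_i/\tau_i-\theta|\le1-\theta$ and $|q_i^TYq_i|\le\sigma_i\|y\|_\tau$. □

A superscript $+$ marks values after a step. Norms are taken at the triple before the step.

**Lemma A.2.** *Let $(x,\lambda,\mu)$ be centered, $\|\ln(\bar p/p)\|_\infty\le\eta$ and $\|\delta\|_\diamond\le h$. Then (2.3) and Step 4 give $s^+>0$, $\lambda^+>0$ and $Hx^++c=A^T\lambda^+$. Moreover,*

$$\|\ln(p^+/p)\|_\diamond=O(h),\qquad\|\ln(d^+/d)\|_\diamond=O(h), \tag{A.3}$$

$$\Big\|v^+-v-\frac\delta{1-\gamma^2}\Big\|_\diamond\le(1-\gamma+O(\varepsilon))\,h. \tag{A.4}$$

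*Proof.* Equations (2.3) imply $H\Delta x=A^T\Delta\lambda$, so the dual equation is preserved. Put

$$u:=(1+\gamma)\frac{\Delta s}s,\qquad z:=(1-\gamma)\frac{\Delta\lambda}\lambda.$$

Then

$$z+\frac{\bar p}p\,u=\delta,\qquad\langle u,z\rangle_w=\frac{1-\gamma^2}\mu\,\Delta x^TH\Delta x\ge0. \tag{A.5}$$

Thus $e^{-\eta}\|u\|_w^2\le\langle u,\delta\rangle_w$, and so $\|u\|_w\le2\varepsilon h$.

By (A.1), $M(d)\preceq6M(\bar p)$ and $a_i^TM(d)^{-1}a_i=\sigma_i/d_i\le6s_i^2/\mu$. The Cauchy–Schwarz inequality and (2.3) give

$$\Big(\frac{\Delta s_i}{s_i}\Big)^2\le\frac{36}\mu\,\Delta x^TM(\bar p)\Delta x=\frac{36\,\langle u,\delta\rangle_w}{1-\gamma^2}=O(\varepsilon^2h^2).$$

Hence $\|u\|_\infty=O(\varepsilon h)$, and both $\|u\|_\diamond$ and $\|z\|_\diamond$ are $O(h)$. Positivity follows for small $\zeta$.

Write $y\simeq y'$ when $\|y-y'\|_\diamond=O(\varepsilon h)$. By (A.5), $z+u\simeq\delta$. By (A.2), $\beta\mathbf 1\simeq0$. Since $\|u^2\|_\diamond\le\|u\|_\infty\|u\|_\diamond=O(h^2)$, and likewise for $z$,

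$$\ln\frac{s^+}s\simeq\frac u{1+\gamma},\qquad\ln\frac{\lambda^+}\lambda\simeq\frac z{1-\gamma}.$$

Now $\ln d=(1-\gamma)\ln\lambda-(1+\gamma)\ln s+\gamma(\ln\mu)\mathbf 1$. Therefore (A.3) holds. With $y:=\ln(d^+/d)$ and $\theta:=\gamma/(1-\gamma^2)\in[\gamma,\frac12]$, we also obtain

$$y\simeq z-u,\qquad\ln\frac{w^+}w\simeq\frac{(z+u)+\gamma(z-u)}{1-\gamma^2}\simeq\frac\delta{1-\gamma^2}+\theta y.$$

By (A.5), $\|z-u\|_w\le\|z+u\|_w$. Also $\|z-u\|_\infty\le\|z+u\|_\infty+2\|u\|_\infty$. Together these give $\|y\|_\diamond\le(1+O(\varepsilon))h$.

Apply Lemma A.1 to $d\,e^{ty}$ for $0\le t\le1$. Then

$$v^+-v-\frac\delta{1-\gamma^2}\simeq-\int_0^1(\varphi-\theta y)\,\mathrm dt.$$

Along this path, $\|\ln(\tau/w)\|_\infty\le\varepsilon+2\|y\|_\infty=O(\varepsilon)$. The last two bounds of Lemma A.1 thus give

$$\|\varphi-\theta y\|_w\le(1-\theta+O(\varepsilon))\,\varepsilon h,\qquad\|\varphi-\theta y\|_\infty\le(1-\theta+O(\varepsilon))\,h.$$

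Since $\theta\ge\gamma$, (A.4) follows. □

**Lemma A.3.** *In Lemma A.2, suppose also that $\|\bar v-v\|_\infty\le4h$ and that $\delta$ is chosen as in Step 3. Then $\Phi(v^+)\le\max\{\Phi(v),4m\}$.*

*Proof.* By (A.4), $\|v^+-v\|_\diamond\le3h$. If $\Phi(v)\le3m$, then $\Phi(v^+)\le e^{3\varepsilon}\cdot3m\le4m$.

Suppose $\Phi(v)>3m$. Then $\Phi(\bar v)\ge e^{-4\varepsilon}\Phi(v)\ge2m$, so $\|g\|_1\ge\Phi(\bar v)-m\ge m$. By (A.2),

$$\|g\|_*\ge\frac{\|g\|_1}{\|\mathbf 1\|_\diamond}\ge\frac{\varepsilon m}{2\sqrt n}\ge\frac13\|\mathbf 1\|_*. \tag{A.6}$$

The mean value theorem gives $\Phi(v^+)-\Phi(v)=\kappa\,\tilde g^T(v^+-v)$, where $\tilde g=\sinh(\kappa\tilde v)$ and $\|\tilde v-\bar v\|_\infty\le7h$. Hence $|\tilde g_i-g_i|\le O(\varepsilon)(|g_i|+1)$. By (A.6),

$$(\tilde g-g)^T(v^+-v)\le O(\varepsilon)\,h\|g\|_*.$$

Since $g^T\delta=-h\|g\|_*$, (A.4) gives

$$g^T(v^+-v)\le(-\gamma+O(\varepsilon))\,h\|g\|_*.$$

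The sum of these two bounds is negative for small $\zeta$, because $\varepsilon=\zeta\gamma$. □

The next proof uses the following fact [1, Theorem 6.1.6]. If $X(t)$, $0\le t\le1$, is a piecewise smooth path of positive definite matrices and $\xi_1,\dots,\xi_n$ are the eigenvalues of $X(0)^{-1}X(1)$, then

$$\Big(\sum_i\ln^2\xi_i\Big)^{1/2}\le\int_0^1\|X^{-1/2}\dot XX^{-1/2}\|_F\,\mathrm dt. \tag{A.7}$$

**Lemma A.4.** *Suppose the iterates numbered $0,\dots,k-1$ are centered. Then $G_k\approx_{3\eta\nu(k)}B_k$. If $2^J$ does not divide $k$, then $\operatorname{rank}(G_k^{-1}-G_{k'}^{-1})\le4^{j+1}$.*

*Proof.* We use induction on $k$. The claim is immediate when $2^J$ divides $k$, so suppose it does not. Then $\nu(k')=\nu(k)-1$.

Let $d^k$ be the value of $d$ at iteration $k$. Join $M(d^{k'})$ to $M(d^k)$ by the $2^j$ paths $M(d\,e^{ty})$ from the proof of Lemma A.2. By Lemma A.1 and (A.3), each contributes $O(\varepsilon h)=O(\zeta\eta)\le\eta$ to the integral in (A.7). Hence at most $4^j$ eigenvalues of $M(d^{k'})^{-1}M(d^k)$ lie outside $[e^{-\eta},e^\eta]$.

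The other eigenvectors span a subspace of codimension at most $4^j$. On it, the quadratic forms $M(d^k)$ and $M(d^{k'})$ agree within a factor $e^{\pm\eta}$. By Step 1 and the induction hypothesis,

$$B_k\approx_\eta M(d^k),\qquad M(d^{k'})\approx_\eta B_{k'},\qquad B_{k'}\approx_{3\eta\nu(k')}G_{k'}.$$

So $B_k$ and $G_{k'}$ agree on this subspace within $e^{\pm t}$, where $t=3\eta\nu(k)$. In other words, both forms (2.4) are nonpositive there. By Sylvester's law of inertia, each has at most $4^j$ positive squares. Therefore $\operatorname{codim}V\le2\cdot4^j$.

By the definition of $V$, both forms (2.4) are also nonpositive on $V$. Since $E$ is $B_k$-orthogonal,

$$B_k=E^TB_kE+(I-E)^TB_k(I-E).$$

Comparison with (2.5) gives $G_k\approx_tB_k$.

Finally, the bilinear form $G_k-G_{k'}$ vanishes on $V\times V$, so its rank is at most $2\operatorname{codim}V\le4^{j+1}$. The matrix $G_k^{-1}-G_{k'}^{-1}=G_k^{-1}(G_{k'}-G_k)G_{k'}^{-1}$ has the same rank. □

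**Proposition A.5.** *All iterates of Algorithm 1 are centered, and $\Phi$ never exceeds the larger of $4m$ and its initial value.*

*Proof.* Suppose the claim holds through iterate $k$. Since $\nu(k)\le J\le L$, Lemma A.4 and Step 1 give $G_k\approx_{4L\eta}M(d^k)$. Hence $\|\bar v-v\|_\infty\le4L\eta=4h$. Step 1 also gives $\|\ln(\bar p/p)\|_\infty\le\eta$. Lemmas A.2 and A.3 now prove the claim for iterate $k+1$. □

### A.2. Cost of the iterations

**Proposition A.6.** *In a run of $K\ge2\sqrt n$ iterations of Algorithm 1, $\sum_k|Q^k|\le Km/\sqrt n$. The average cost of an iteration satisfies the bounds of Theorem 2.2(iii).*

*Proof.* *Working sets.* An index re-enters the working set only after the combined variation of $\ln p_i$ and $\ln d_i$ since its last entry exceeds $\eta$. By (A.2) and (A.3), the total variation over all indices in one iteration is at most

$$\|\mathbf 1\|_*\,O(h)=O(\zeta\eta)\,\frac m{\sqrt n}.$$

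Thus $\sum_k|Q^k|\le m+O(\zeta)Km/\sqrt n\le Km/\sqrt n$.

*Assembly.* Splitting $Q^k$ into blocks of $n$ rows, Step 1 costs $O(m+(|Q^k|/n+1)n^\omega)$. Its average cost is therefore $O(mn^{\omega-3/2}+n^\omega)$.

*Scores.* If $V=\ker F$ with $F$ of full row rank, then

$$E=I-B_k^{-1}F^T(FB_k^{-1}F^T)^{-1}F.$$

So all the work in Section 2.4 that does not involve $A$ costs $O(n^\omega)$.

Multiplying $A$ by an $n\times\varrho$ matrix, with $1\le\varrho\le n$, costs $O(mn\varrho^{\omega-2})$ when done in $\varrho\times\varrho$ blocks. By Lemma A.4, an update with index $j<J$ thus costs $O(mn\,4^{j(\omega-2)})$. A direct computation of $\ell^k$ satisfies the same bound with $j=J$. Each value $j\le J$ occurs at most $2K/2^j$ times. The average cost is therefore

$$O\Big(mn\sum_{j=0}^J2^{j(2\omega-5)}\Big).$$

This is $O(mn)$ if $\omega<5/2$, and $O(mn^{\omega-3/2})$ if $\omega>5/2$.

*Direction.* The optimality conditions for $\delta$ are satisfied by

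$$\delta_i=-\operatorname{sign}(g_i)\min\{h,\ \alpha|g_i|/w_i\},$$

where $\alpha\in(0,\infty]$ is largest subject to $\|\delta\|_w\le\varepsilon h$, and $\delta_i=0$ if $g_i=0$. Repeated median selection among the breakpoints $hw_i/|g_i|$ finds $\alpha$ in $O(m)$ operations. The rest of the iteration costs $O(mn+n^\omega)$. □

### A.3. Global convergence and finite termination

We now apply the preceding results to $\hat A$, with $\hat m$ in place of $m$. Every stage has $R\ge\hat m/h$ and $R\ge\Gamma_0$.

**Lemma A.7.** *Both runs of Algorithm 1 in a stage start from centered triples. Step 3 of Algorithm 2 ends with $\hat s^T\hat\lambda\le4n\mu\le1/R$.*

*Proof.* At the start of Step 1, the dual equation holds by the choice of $c'$, and $w_i=n/\hat m$. We have $M(d)\succeq I$, $d_i\le3\mu w_i/\hat s_i^2$ and $\|\hat a_i\|_2/\hat s_i\le R$. Thus

$$\sigma_i\le d_i\|\hat a_i\|_2^2\le3w_i/R.$$

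It follows that $|v_i|=\ln(1+\sigma_i/w_i)\le3/R\le h$, and so $\Phi\le2\hat m$. Also $\|c'\|_2\le\mu nR\le1$.

By Proposition A.5, Step 1 ends with $\Phi\le4\hat m$ and $\|x\|_\infty<R$. Hence $\|r\|_\infty\le(R+1)^2\le2R^2$. For each of the $2n$ added rows, $\hat s_i\le2R$ and $w_i\ge1/(2R)$. Since $\mu\ge R^6$, (A.1) gives

$$\hat\lambda_i\ge R^4/4,\qquad d_i\ge R^3/24$$

for these rows.

Step 2 establishes $Hx+c=\hat A^T\hat\lambda$. By the first bound, it changes each $\ln\hat\lambda_i$ by at most $8/R^2$. By the second, $M(d)\succeq(R^3/24)I$, while $\|H-I\|_2\le R$. So replacing $I$ by $H$ changes $M(d)$ by a factor $e^{O(1/R^2)}$ in the semidefinite order.

Each $v_i$ therefore changes by $O(1/R^2)=O(h)$. The new potential is at most $e^{O(\varepsilon)}\cdot4\hat m\le8\hat m$, so the new triple is centered.

The last claim follows from Proposition A.5 and (A.1), since $\mu\le R^{-2}$ and $R\ge4n$. □

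*Proof of Theorem 2.2.* Lemma A.7 and Proposition A.5 show that the algorithm is well defined and that its iterates are strictly feasible. Each run of Algorithm 1 has $\Theta(\beta^{-1}\ln R)$ iterations, and at least $2\sqrt n$ of them. Since $\hat m\le3m$, Proposition A.6 gives (ii). It also gives (iii), apart from the cost of Step 4 of Algorithm 2.

In that step, remove the variables $\lambda'_i$ with $i\notin T$. Then (2.6) consists of $2n$ equations, with coefficient matrix $C$, say. The projection requires one linear system with matrix $CC^T$, which is formed from $H$, $A_Z^TA_Z$ and $A_T^TA_T$. The cost is $O(mn^{\omega-1})$ per stage, hence $O(mn^{\omega-3/2})$ per iteration. This proves (iii).

If $R\ge\Gamma$, some solution $x^*$ satisfies the added bounds. Let $\hat s^*\ge0$ be its slack. At the end of Step 3, convexity and Lemma A.7 give

$$f(x)-f^*\le(Hx+c)^T(x-x^*)=\hat\lambda^T(\hat s-\hat s^*)\le1/R.$$

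Unless an exact solution is returned earlier, accuracy $tol$ is therefore reached in the first stage with $R\ge\Gamma/tol$. That stage is the first one, or else has $R\le(\Gamma/tol)^2$. In either case $\ln R=O(\ln(\Gamma/tol))$.

Since $\ln R$ doubles from stage to stage, the total number of iterations through that stage is $O(\beta^{-1}\ln(\Gamma/tol))$. As $\beta^{-1}=O(\sqrt n\log^5m)$, this proves (i). Applying (iii) to these complete stages gives the operation count. □

We use Hoffman's bound [7]: the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining equations and inequalities, where the constant does not depend on the point.

**Lemma A.8.** *For all sufficiently large $R$, Step 4 of Algorithm 2 returns a KKT pair.*

*Proof.* Let $\mathcal S$ be the set of KKT pairs of (1.1). It is nonempty by Assumption 2.2. Take $(x^*,\lambda^*)\in\mathcal S$, with slack $s^*$. Whenever $Hx+c=A^T\lambda$,

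$$s^T\lambda=(x-x^*)^TH(x-x^*)+s^{*T}\lambda+\lambda^{*T}s. \tag{A.8}$$

Consequently $\mathcal S$ is the polyhedron defined by

$$s\ge0,\quad\lambda\ge0,\quad Hx+c=A^T\lambda,\quad Hx=Hx^*,\quad s^{*T}\lambda=0,\quad\lambda^{*T}s=0. \tag{A.9}$$

By averaging finitely many points of $\mathcal S$, we may choose $(x^*,\lambda^*)$ so that every zero component of $s^*$ or $\lambda^*$ vanishes throughout $\mathcal S$.

Let $R\ge\|x^*\|_\infty+1$. Then $x^*$ and $(\lambda^*,0)$ form a KKT pair of the problem with the added bounds, and the slacks of those bounds at $x^*$ are at least $1$. Apply (A.8) to that problem at the end of Step 3. By Lemma A.7, each of

$$(x-x^*)^TH(x-x^*),\qquad s^{*T}\lambda,\qquad\lambda^{*T}s,\qquad\sum_{i>m}\hat\lambda_i$$

is at most $4n\mu$. Hoffman's bound for (A.9) now gives

$$\operatorname{dist}((x,\lambda),\mathcal S)\le\chi\sqrt\mu, \tag{A.10}$$

with $\chi$ independent of $R$.

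If $s_i^*=0$, then (A.10) gives $s_i\le\|a_i\|_2\,\chi\sqrt\mu$. If $s_i^*>0$, then $\lambda_i\le4n\mu/s_i^*$, and (A.1) gives

$$s_i=\frac{\mu w_i}{\lambda_i}\ge\frac{s_i^*}{8\hat m}.$$

In the same way, $\lambda_i\le\chi\sqrt\mu$ if $\lambda_i^*=0$, and $\lambda_i\ge\lambda_i^*/(8\hat m)$ otherwise. Since $\mu\le R^{-2}$, for large $R$ we obtain

$$Z=\{i:s_i^*=0\},\qquad T=\{i:\lambda_i^*>0\}\subseteq Z.$$

The system $A_Zx'=b_Z$ is then consistent, so it is equivalent to the middle equation of (2.6). Moreover, every point of $\mathcal S$ satisfies (2.6). By (A.10), the projection moves $(x,\lambda)$ by at most $\chi\sqrt\mu$.

For large $R$, the slacks outside $Z$ and the multipliers in $T$ therefore remain positive. All other slacks and multipliers become zero. Since $T\subseteq Z$, the projected point is a KKT pair. □

*Proof of Theorem 2.3.* Every stage is finite, and $R$ is squared after each unsuccessful stage. Lemma A.8 shows that some stage returns a KKT pair, which solves (1.1) and (1.2). □
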